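# Threshold rules for government debt reduction with nonlinear fiscal multipliers and random fundamentals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceci and Semerari obtained a single-threshold fiscal rule for a debt-to-GDP ratio with constant coefficients, a linear response of growth to fiscal policy, and a power cost of debt. We treat bounded continuous responses, possibly nonlinear and random, and càdlàg fundamentals that need not be Markov. We assume a finite value and an increasing debt cost that is strictly convex in log-debt and satisfies a growth condition. We also assume either an independent Brownian shock or a concave response. There is then exactly one optimal policy, characterized by an ordered family of thresholds that depend only on the fundamentals.

For power costs, Brownian shocks and a fixed deterministic response, we obtain three explicit results. With a constant interest rate, we solve the problem whenever the concave envelope of the response is piecewise linear. With a bounded random rate, we bound every finite threshold in closed form. With a linear response of multiplier below one and a rate within $\varepsilon$ of a constant, we express the initial threshold through an explicit average of interest rate forecasts, with error $O(\varepsilon^{4/3})$.

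## 1. Introduction

A government that runs a surplus repays debt, but it also slows the growth of output. The net effect on the debt-to-GDP ratio depends on the fiscal multiplier, which may vary with the size of the intervention and with the state of the economy. It is therefore natural to ask whether simple threshold rules remain optimal when the multiplier and the interest rate are not constant.

Optimal debt ceilings were computed in [6, 7]. Inflation, regime switching and partial observation were added in [12], [13] and [9], within singular control models. Brachetta and Ceci [5] let bounded fiscal policy act on growth in a Markov factor model, and characterized the value as a viscosity solution. Ceci and Semerari [10] added a linear fiscal cost. Their main result, Proposition 3.6, takes constant coefficients, growth $g_0-\alpha u$ with $0<\alpha<1$, debt cost $Cx^m$ with $m\ge2$, and a large discount rate. It prescribes maximal deficit below one threshold and maximal surplus above it.

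Such rules go back to the bounded-velocity follower of [4]. For convex running costs and linear control costs, they are optimal for spectrally negative Lévy processes [15] and, under technical conditions, for general Lévy processes [16]. Rules with several constant thresholds appear in [11, 14], and nonlinear control costs are convexified in the average-cost problem of [1]. All these works use noise with stationary independent increments. For singular control with general noise, random thresholds are known from [2, 17]. We know of no counterpart for the bounded-rate problem considered here.

Our main result, Theorem 3.1, provides one. Under Assumption 2.3, it allows nonlinear random responses and non-Markov fundamentals. For power costs, Brownian shocks and a fixed deterministic response, we then compute the thresholds.

- Theorem 3.4 gives the solution for a constant interest rate and a piecewise linear envelope, at every discount rate for which the value is finite. Corollary 3.5 identifies exactly the responses for which the rule of [10] is optimal.
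- Theorem 3.7 gives closed-form bounds on the thresholds for any such response and any bounded random interest rate.
- Theorem 3.8 gives the first-order effect of a small random perturbation of the interest rate in the single-threshold case.

We use the convex maximum principle, as in [8], together with a comparison lemma for its solutions. The identification of marginal value with expected discounted marginal cost is also central in [15, 16]. Theorem 3.8 resembles the forecast averages of linear-quadratic tracking [3], although its kernel and proof are different.

Section 2 sets up the model and proves the comparison lemma. Section 3 contains the main results, Section 4 gives numerical examples, and Section 5 concludes. The longer technical proofs are in the appendices.

## 2. Model Framework and Problem Formulation

On a complete probability space, let $\mathbb G=\{\mathcal G_t\}$ be a complete right-continuous filtration describing the fundamentals. Let $W$ be a Brownian motion independent of $\mathcal G_\infty$. The completed filtration $\mathbb F$ generated by both is right-continuous, by independence. "A.e." refers to $dt\otimes d\mathbb P$, and $K$ denotes a constant that may change from line to line.

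The debt-to-GDP ratio is
$$
X^{x,u}_t=x\exp\Big(Z_t+\sigma W_t-\int_0^t\big(u_s+g_s(u_s)\big)\,ds\Big),\qquad x>0. \tag{2.1}
$$
Here $u$ is the surplus-to-debt ratio, $g_t(u)$ is the growth rate, and $Z$ collects accrued interest and other shocks.

**Remark 2.1.** The model of [10] has $Z_t=(r-\sigma^2/2)t$ and deterministic $g$. Factor dynamics as in [5], regime switching, jumps and fractional noise can all be placed in $Z$. Taking $\sigma=0$ removes the requirement of an independent Brownian component.

**Definition 2.2.** Fix $U_1,U_2>0$ and put $I=[-U_1,U_2]$. The set $\mathcal U$ of admissible policies consists of the $\mathbb F$-predictable $I$-valued processes. Policies that agree a.e. are identified.

For $\lambda,k>0$, the problem is
$$
v(x)=\inf_{u\in\mathcal U}J(x,u),\qquad J(x,u)=\mathbb E\int_0^\infty e^{-\lambda t}\big(h(X^{x,u}_t)+ku_t\big)\,dt .
$$

**Assumption 2.3.**

1. $Z$ is $\mathbb G$-adapted and càdlàg, with $Z_0=0$. The response $g_t(u)$ is uniformly bounded, continuous in $u$, and $\mathbb G$-predictable for each $u$.
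2. $h\ge0$ is $C^1$. The function $xh'(x)$ is positive and strictly increasing, and $xh'(x)\le M(1+h(x))$ for some $M$.
3. Either $\sigma>0$, or $\sigma=0$ and every $g_t$ is concave.
4. $v(1)<\infty$.

Put $\phi(y)=h(e^y)$. Then $\phi'$ is positive and strictly increasing, and
$$
\phi'\le M(1+\phi),\qquad 1+\phi(y+z)\le e^{Mz}(1+\phi(y))\quad(z\ge0). \tag{2.2}
$$

Let $G_t$ be the concave envelope on $I$ of $u\mapsto u+g_t(u)$. It is continuous. It can differ from $u+g_t(u)$ only at interior points of intervals on which it is affine.

Let $\bar u_t$ be the smallest maximizer of $G_t$. Then $G_t$ is strictly increasing on $[-U_1,\bar u_t]$, and the policy $\bar u$ minimizes $X^{x,u}$ pathwise. By (2.2), condition 4 is equivalent to $J(x,\bar u)<\infty$ for all $x$.

For $w\in(-U_1,U_2)$ and $p>0$, define
$$
\kappa_t(w)=\begin{cases}k/G_t'(w+),& w<\bar u_t,\\ +\infty,& w\ge\bar u_t,\end{cases}
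\qquad
\mathcal M_t(p)=\operatorname*{arg\,min}_{u\in I}\{ku-pG_t(u)\}.
$$
Thus $\kappa_t(w)$ is the marginal cost of reducing log-debt at the stance $w$, and it is nondecreasing in $w$. Every $u\in\mathcal M_t(p)$ has the following properties.

- **(M1)** $u\le\bar u_t$.
- **(M2)** $u>w$ if $p>\kappa_t(w)$, and $u\le w$ if $p<\kappa_t(w)$.
- **(M3)** $G_t(u)\ge G_t(\tilde u)$ whenever $\tilde u\in\mathcal M_t(\tilde p)$ and $\tilde p<p$.

The first two follow from the sign of the right derivative of the convex objective. The third follows by adding the two optimality inequalities.

Let $\hat J\le J$ be the cost obtained by replacing $u+g_t(u)$ with $G_t(u)$ in (2.1). We call an adapted càdlàg process $Y$ on $[s,\infty)$ *integrable* if $\mathbb E\int_s^\infty e^{-\lambda t}\phi'(Y_t)dt<\infty$. Its *adjoint* is the càdlàg version of
$$
P_t=\mathbb E\Big[\int_t^\infty e^{-\lambda(t'-t)}\phi'(Y_{t'})\,dt'\,\Big|\,\mathcal F_t\Big].
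$$

**Definition 2.4.** An *extremal from time $s$* is a triple $(u,Y,P)$ such that $u$ is predictable and $I$-valued, $Y$ is integrable with adjoint $P$, and
$$
Y_t=Y_s+Z_t-Z_s+\sigma(W_t-W_s)-\int_s^tG_{t'}(u_{t'})\,dt',\qquad u_t\in\mathcal M_t(P_t)\ \text{ a.e.} \tag{2.3}
$$

**Lemma 2.5.** (a) $\hat J(x,\cdot)$ attains a finite minimum. Every minimizer gives an extremal from time $0$ with $Y_0=\log x$.

(b) For $s\ge0$ and bounded $\mathcal G_s$-measurable $\zeta$, there is an extremal from time $s$ with $Y_s=Z_s+\zeta$ and with $P_s$ measurable for $\mathcal G_s$.

*Proof.* See Appendix A. ∎

The next lemma takes the place of the Markov property.

**Lemma 2.6.** Let $Y,\tilde Y$ be integrable processes on $[s,\infty)$, with adjoints $P,\tilde P$. Suppose that $\tilde Y-Y$ is absolutely continuous, with nonnegative derivative a.e. on $\{P>\tilde P\}$. Then, for every stopping time $\tau\ge s$, almost surely on $\{\tau<\infty\}$,
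$$
Y_\tau\le\tilde Y_\tau\ \Rightarrow\ P_\tau\le\tilde P_\tau,\qquad\qquad Y_\tau<\tilde Y_\tau\ \Rightarrow\ P_\tau<\tilde P_\tau .
$$
Any two extremals satisfy the hypothesis. For them, $(\tilde Y-Y)^+$ and $(Y-\tilde Y)^+$ are nonincreasing. In particular, an extremal is determined by its starting point.

*Proof.* For stopping times $\rho\ge\tau$, optional sampling gives
$$
e^{-\lambda\tau}(P_\tau-\tilde P_\tau)=\mathbb E\Big[\int_\tau^\rho e^{-\lambda t}\big(\phi'(Y_t)-\phi'(\tilde Y_t)\big)dt+\mathbf 1_{\{\rho<\infty\}}e^{-\lambda\rho}(P_\rho-\tilde P_\rho)\,\Big|\,\mathcal F_\tau\Big]. \tag{2.4}
$$

First take $\rho=\inf\{t\ge\tau:P_t\le\tilde P_t\}$. On the event $\{Y_\tau\le\tilde Y_\tau,\ P_\tau>\tilde P_\tau\}$, the hypothesis gives $Y\le\tilde Y$ on $[\tau,\rho)$. Right-continuity gives $P_\rho\le\tilde P_\rho$ when $\rho<\infty$. The right side of (2.4) is thus nonpositive on this event, so the event is null.

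Next take $\rho=\inf\{t\ge\tau:Y_t\ge\tilde Y_t\}$. On $\{Y_\tau<\tilde Y_\tau\}$ we have $\rho>\tau$, and the integral in (2.4) is strictly negative. If $\rho<\infty$, then $Y_\rho=\tilde Y_\rho$, so the last term is nonpositive by the first part. This proves the strict implication.

For two extremals, $(\tilde Y-Y)'=G(u)-G(\tilde u)$, so (M3) gives the hypothesis. On $\{Y<\tilde Y\}$ we have $P<\tilde P$, and (M3) makes this derivative nonpositive. Hence $(\tilde Y-Y)^+$ is nonincreasing, and so is $(Y-\tilde Y)^+$ by symmetry. Equal starting points give $G(u)=G(\tilde u)$ a.e., and then $u=\tilde u$ by (M1). ∎

## 3. The optimal fiscal thresholds

We can now state the main result.

**Theorem 3.1.** Under Assumption 2.3, there are $\mathbb G$-adapted processes $B_t(w)\in[0,\infty]$, indexed by $w\in(-U_1,U_2)$, with the following properties. They are nondecreasing in $w$ and do not depend on $x$.

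1. For every $x>0$ there is exactly one optimal policy $u^*$.
2. It is the only $u\in\mathcal U$ such that, for every $w$, a.e.,
$$
u_t>w\ \text{ if }\ X^{x,u}_t>B_t(w),\qquad u_t\le w\ \text{ if }\ X^{x,u}_t<B_t(w). \tag{3.1}
$$
3. If $\sigma>0$, then $u_t^*=\sup\{w:B_t(w)<X^{x,u^*}_t\}$ a.e., where $\sup\emptyset=-U_1$. Moreover, a.e., $u^*_t$ is not interior to an interval on which $G_t$ is affine.
4. If every $g_t$ lies on or below its chord over $I$, then $B_t(w)=B_t$ does not depend on $w$. The optimal policy is $-U_1$ below $B_t$ and $U_2$ above it.
5. Suppose that an absolutely continuous nondecreasing process is added to $Z$, and that Assumption 2.3 still holds. Then every threshold weakly decreases.

*Proof.* **Step 1: construction.** For $q\in\mathbb Q$, let $(u^q,Y^q,P^q)$ be the extremal from time $0$ with $Y^q_0=q$. By Lemma 2.6, $q\mapsto Y_t^q$ is nondecreasing and $1$-Lipschitz. Also $|Y^q_t-q-Z_t-\sigma W_t|\le Kt$. Hence $\{Y^q_t:q\in\mathbb Q\}$ is dense in $\mathbb R$. Define the $\mathbb F$-progressive processes
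$$
\beta_t(w)=\sup\{Y^q_t:\ q\in\mathbb Q,\ P^q_t<\kappa_t(w)\},\qquad B_t(w)=e^{\beta_t(w)},
$$
where an empty supremum is $-\infty$. They are nondecreasing in $w$ and depend on $w$ only through $\kappa_t(w)$. They equal $+\infty$ when $w\ge\bar u_t$.

Every extremal defined at time $t$ satisfies, almost surely,
$$
Y_t<\beta_t(w)\Rightarrow P_t<\kappa_t(w),\qquad Y_t>\beta_t(w)\Rightarrow P_t>\kappa_t(w). \tag{3.2}
$$
In the first case, some $q$ has $Y_t<Y^q_t$ and $P^q_t<\kappa_t(w)$. In the second, density gives $q$ with $\beta_t(w)<Y^q_t<Y_t$, so that $P^q_t\ge\kappa_t(w)$. Lemma 2.6 concludes in both cases. By (M2), every extremal obeys (3.1) with $e^Y$ in place of $X$.

**Step 2: dependence on fundamentals.** Fix $t$. Let $\Pi^q$ be the initial adjoint of the extremal started at time $t$ from $Z_t+q$. By Lemma 2.5(b), it is $\mathcal G_t$-measurable. By (3.2),
$$
\beta_t(w)=\sup\{Z_t+q:\ q\in\mathbb Q,\ \Pi^q<\kappa_t(w)\}\quad\text{a.s.}
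$$
Thus $B(w)$ is $\mathbb G$-adapted.

**Step 3: absence of ties when $\sigma>0$.** Let $Y$ be the log-debt under any policy, in either the original or the relaxed dynamics. Then $Y-Z$ is $\sigma W$ plus a process with bounded derivative. Apply Girsanov's theorem in the filtration $\mathcal G_\infty\vee\mathcal F_t$. For $t>0$, it gives an equivalent measure under which $Y_t-Z_t$ is a nondegenerate Gaussian variable independent of $\mathcal G_\infty$. By Step 2, a.e., $Y_t\ne\beta_t(w)$ for all rational $w$.

Suppose the policy obeys (3.1) with $e^Y$ as its state. For rational $w$ we then have $u_t>w$ if and only if $Y_t>\beta_t(w)$. This gives the feedback formula in part 3.

If $u_t$ were interior to an interval on which $G_t$ is affine, we could choose rationals $w<u_t<w'$ in the interior of that interval. Then $\beta_t(w)=\beta_t(w')$, contradicting the equivalence just proved. Consequently,
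$$
G_t(u_t)=u_t+g_t(u_t)\quad\text{a.e.} \tag{3.3}
$$
When $\sigma=0$, (3.3) holds for all policies by concavity.

**Step 4: optimality.** By Lemmas 2.5 and 2.6, $\hat J(x,\cdot)$ has a unique minimizer $u^*$. It satisfies (3.3), so
$$
J(x,u^*)=\hat J(x,u^*)<\hat J(x,u)\le J(x,u)\qquad\text{for }u\ne u^* .
$$
This proves parts 1 and 3, and shows that $u^*$ obeys (3.1). Under the hypothesis of part 4, $G_t$ is affine. Then $\kappa_t(w)$ does not depend on $w$, and part 4 follows.

**Step 5: the rule determines the policy.** Let $u$ obey (3.1), and let $Y,Y^*$ be the log-debts under $u,u^*$. Then (3.3) holds. Also $u\le\bar u$, because $B_t(w)=\infty$ for $w\ge\bar u_t$.

On $\{Y>Y^*\}$ we have $u\ge u^*$ a.e. Otherwise, a rational $w$ with $u_t<w<u^*_t$ would give $Y_t\le\beta_t(w)\le Y^*_t$. Hence $(Y-Y^*)^+$ is nonincreasing, and by symmetry so is $(Y^*-Y)^+$. Thus $Y=Y^*$ and $u=u^*$, which proves part 2.

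**Step 6: monotonicity.** Mark the modified model with tildes. By (M3), Lemma 2.6 applies to $Y^q$ and $\tilde Y^{q'}$. If $\beta_t(w)<\tilde\beta_t(w)$, choose $q,q'$ with $\beta_t(w)<Y^q_t<\tilde Y^{q'}_t<\tilde\beta_t(w)$. Then (3.2) and Lemma 2.6 give $\kappa_t(w)<P^q_t<\tilde P^{q'}_t<\kappa_t(w)$, which is impossible. ∎

We now compute the thresholds. **For the rest of the paper**, assume that $\sigma>0$, that $h(x)=Cx^m$ with $C,m>0$, and that $g$ is deterministic, continuous and independent of time. Assume also that
$$
Z_t=\int_0^t\big(r_s-\tfrac12\sigma^2\big)ds
$$
for a bounded $\mathbb G$-progressive interest rate $r_s$.

Let $\gamma^-(\mu)<0<\gamma^+(\mu)$ be the roots of $\frac12\sigma^2\gamma(\gamma-1)+\mu\gamma=\lambda$. For a constant rate $r$, computing $\mathbb E(X_t^{x,\bar u})^m$ shows that
$$
v<\infty\iff\gamma^+(r-G(\bar u))>m\iff\lambda>m\big(r-G(\bar u)\big)+\tfrac12m(m-1)\sigma^2 . \tag{3.4}
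$$
Put $c=2Cm/\sigma^2$, and define
$$
\mathsf b(\kappa;\mu_0,\mu_1)=\left[\frac{\lambda\kappa}{Cm}\Big(1-\frac m{\gamma^-(\mu_0)}\Big)\Big(1-\frac m{\gamma^+(\mu_1)}\Big)_+\right]^{1/m}. \tag{3.5}
$$

**Lemma 3.2.** Suppose $v<\infty$. For each $s$ there is a $\mathcal G_s$-measurable increasing homeomorphism $\pi_s:\mathbb R\to(0,\infty)$ such that $P_s=\pi_s(Y_s)$ for every extremal. Moreover, $\beta_s(w)=\pi_s^{-1}(\kappa(w))$ for $w<\bar u$. If the interest rate is constant, then $\pi_s=p$ is deterministic and independent of $s$.

*Proof.* See Appendix A. ∎

Next fix levels $0=b_0<b_1<\dots<b_N<b_{N+1}=\infty$, with $N\ge1$, and drifts $\mu_0\ge\dots\ge\mu_N$. Write $\gamma_i^\pm=\gamma^\pm(\mu_i)$, and suppose that $\gamma_N^+>m$. Consider
$$
dY_t=\big(\mu_i-\tfrac12\sigma^2\big)dt+\sigma\,dW_t\quad\text{when }b_i<e^{Y_t}\le b_{i+1}. \tag{3.6}
$$
A one-dimensional equation with bounded measurable drift and nondegenerate additive Brownian noise has a unique strong solution [18]. Let $Y^y$ be the solution started at $y$, and set
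$$
p_b(y)=\mathbb E\int_0^\infty e^{-\lambda t}\phi'(Y^y_t)\,dt .
$$
Given numbers $\kappa_i,a_i$ for $1\le i\le N$, define, for $0\le i\le N$ and with $j=\max(i,1)$,
$$
\Phi_i^\pm(x)=\Big(\frac x{b_j}\Big)^{\gamma_i^\pm}\big(a_j-\gamma_i^\mp\kappa_j\big)-c\int_{b_j}^x\Big(\frac xz\Big)^{\gamma_i^\pm}z^{m-1}dz .
$$

**Lemma 3.3.** The function $p_b$ is strictly increasing, $C^1$ and piecewise $C^2$, with $p_b+|p_b'|\le K(1+e^{my})$. The identities $p_b(\log b_i)=\kappa_i$ and $p_b'(\log b_i)=a_i$ hold for all $i$ if and only if
$$
\begin{aligned}
&a_1=\gamma_0^+\kappa_1-\frac{c\,b_1^m}{m-\gamma_0^-},\qquad a_N=\gamma_N^-\kappa_N+\frac{c\,b_N^m}{\gamma_N^+-m},\\
&\Phi_i^\pm(b_{i+1})=a_{i+1}-\gamma_i^\mp\kappa_{i+1}\qquad(1\le i<N).
\end{aligned} \tag{3.7}
$$
For $N=1$, these equations read
$$
b_1=\mathsf b(\kappa_1;\mu_0,\mu_1),\qquad a_1=\frac{cm\,b_1^m}{(m-\gamma_0^-)(\gamma_1^+-m)} . \tag{3.8}
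$$

*Proof.* See Appendix A. ∎

If $\bar u=-U_1$, then $u^*\equiv-U_1$ by (M1). This includes the case $\alpha>1$ of [10]. The next theorem treats $\bar u>-U_1$.

**Theorem 3.4.** Let the rate $r$ be constant and satisfy (3.4). Suppose that $G$ is piecewise affine on $[-U_1,\bar u]$, with vertices $-U_1=w_0<\dots<w_N=\bar u$ and $N\ge1$. Put
$$
\mu_i=r-G(w_i),\qquad\kappa_i=\frac{k(w_i-w_{i-1})}{\mu_{i-1}-\mu_i}.
$$
Then (3.7) has exactly one solution $(a,b)$ with $0<b_1<\dots<b_N$. The optimal policy equals $w_i$ when $b_i<X_t\le b_{i+1}$. The value function is $C^2$, and on that interval
$$
v(x)=\frac{Cx^m+kw_i}{\lambda}+\frac1{\gamma_i^+-\gamma_i^-}\left(\frac{\Phi_i^+(x)}{\gamma_i^+}-\frac{\Phi_i^-(x)}{\gamma_i^-}\right). \tag{3.9}
$$

*Proof.* The $\kappa_i$ are positive and strictly increasing. Take $p$ from Lemma 3.2 and put $\log b_i=p^{-1}(\kappa_i)$. By Theorem 3.1, the optimal policy has the stated form, and its log-debt solves (3.6). Hence $p=p_b$, and Lemma 3.3 gives a solution of (3.7).

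Conversely, let $(a,b)$ solve (3.7). The associated threshold policy has adjoint $p_b(Y_t)$. On the $i$th interval this lies in $[\kappa_i,\kappa_{i+1}]$, where $\kappa_0=0$ and $\kappa_{N+1}=\infty$. Thus $w_i\in\mathcal M(p_b(Y_t))$, so the policy is extremal from every starting point. It follows that $p_b=p$, which determines $b$ and $a$.

On the $i$th interval, define
$$
\lambda V(y)=\tfrac12\sigma^2p'(y)+\big(\mu_i-\tfrac12\sigma^2\big)p(y)+\phi(y)+kw_i .
$$
The definition of $\kappa_i$ makes $V$ continuous, and equation (A.1) below gives $V'=p$. Hence $V\in C^2$ solves the linear cost equation of the threshold policy, and $|V|\le K(1+e^{my})$. Itô's formula and (A.3) give $V(y)=v(e^y)$. Finally, substitute $\Phi_i^\pm(e^y)=p'(y)-\gamma_i^\mp p(y)$ and $\gamma_i^+\gamma_i^-=-2\lambda/\sigma^2$ to obtain (3.9). ∎

**Corollary 3.5.** Let $r$ be constant and satisfy (3.4), and put
$$
\alpha=\frac{g(-U_1)-g(U_2)}{U_1+U_2}.
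$$
A policy equal to $-U_1$ below some $b\in(0,\infty)$ and to $U_2$ above it is optimal if and only if $g$ lies on or below its chord and $\alpha<1$. In that case,
$$
b=\mathsf b\big(k/(1-\alpha);\,r-G(-U_1),\,r-G(U_2)\big).
$$

*Proof.* Sufficiency is the case $N=1$ of Theorem 3.4. For necessity, Girsanov's theorem shows that $X_t$ charges every open subinterval of $(0,\infty)$ for $t>0$. So $U_2$ is used, and (M1) gives $\bar u=U_2$.

If $G$ were not affine, Lemma 3.2 would give $w<w'$ with constant thresholds $B(w)<B(w')<\infty$. Between them, (3.1) forces $u^*\in(w,w']$, a contradiction. Thus $G$ is affine, and its slope $1-\alpha$ is positive. ∎

**Remark 3.6.** For linear $g$, this recovers Proposition 3.6 of [10] for all $m>0$ and under (3.4), with one correction. The constant $\zeta$ in their Lemma 3.4 contains $\mu(m-1)$, whereas substitution into the equation gives $\mu m$. The threshold formula itself is the analogue, for exponential running costs, of the Brownian case of the threshold equation in [15].

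For a general response and a random rate, the same formula gives bounds.

**Theorem 3.7.** Suppose that $\underline r\le r_t\le\bar r$ and $v<\infty$. Let $-U_1<w<\bar u$, and write $\kappa=\kappa(w)$ and $[w_-,w_+]=\mathcal M(\kappa)$. Then, for every $t$, almost surely,
$$
\mathsf b\big(\kappa;\,\bar r-G(-U_1),\,\bar r-G(w_+)\big)\le B_t(w)\le\mathsf b\big(\kappa;\,\underline r-G(w_-),\,\underline r-G(\bar u)\big).
$$
If $G$ is affine, the two bounds are attained by $r_t\equiv\bar r$ and $r_t\equiv\underline r$ respectively, whenever the corresponding value is finite.

*Proof.* Let $b$ be the lower bound, which we may assume positive. Let $\tilde Y$ solve (3.6) from time $t$, starting at a rational $z$, with the single level $b$ and drifts
$$
\mu_0=\bar r-G(-U_1),\qquad\mu_1=\bar r-G(w_+).
$$
Its adjoint is $\tilde P=p_b(\tilde Y)$, and $p_b(\log b)=\kappa$ by (3.8).

Compare $\tilde Y$ with $Y^q$ on $\{P^q>\tilde P\}$. If $\tilde Y>\log b$, then $P^q>\kappa$, and (M3) gives $G(u^q)\ge G(w_+)$. Otherwise, (M1) gives $G(u^q)\ge G(-U_1)$. In both cases $(\tilde Y-Y^q)'\ge0$, so Lemma 2.6 applies.

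If $\beta_t(w)<\log b$, choose $q,z$ with $\beta_t(w)<Y^q_t<z<\log b$. Then $\kappa<P^q_t<p_b(z)<\kappa$, a contradiction.

For the upper bound, take $b$ equal to that bound, with $\mu_0=\underline r-G(w_-)$ and $\mu_1=\underline r-G(\bar u)$. Finiteness of $v$ implies $\gamma^+(\mu_1)>m$. Work on $\{\tilde P>P^q\}$. If $\tilde Y\le\log b$, then $P^q<\kappa$, so $G(u^q)\le G(w_-)$. Otherwise, use $G(u^q)\le G(\bar u)$. Thus $(Y^q-\tilde Y)'\ge0$, and the same contradiction follows with the roles reversed.

The last assertion follows from Corollary 3.5. ∎

Our final result describes how the threshold responds to forecasts. Consider the single-threshold model of Corollary 3.5, with constant rate $r$, drifts $\mu_0,\mu_1$ and threshold $b$. Displaying the dependence of the roots on the discount rate, put
$$
D(\lambda)=\big(m-\gamma_0^-(\lambda)\big)\big(\gamma_1^+(\lambda)-m\big).
$$

**Theorem 3.8.** Suppose that $g$ lies on or below its chord, that $\alpha<1$, and that the constant $r$ satisfies (3.4). There is a probability measure $\varpi$ on $[0,\infty)$, with finite mean, such that
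$$
\int e^{-\theta t}\,\varpi(dt)=\frac{D(\lambda)}{D(\lambda+\theta)},\qquad\theta\ge0 .
$$
There are also $K,\varepsilon_0>0$, depending only on the constant-rate model, with the following property. If $\mathcal G_0$ is trivial and $|r_t-r|\le\varepsilon\le\varepsilon_0$ for all $t$, then
$$
\left|\,\log\frac{B_0}{b}+\int_0^\infty\mathbb E\Big[\int_0^t(r_s-r)\,ds\Big]\varpi(dt)\right|\le K\varepsilon^{4/3}.
$$

*Proof.* See Appendix B. ∎

To first order, the log-threshold therefore falls by the expected excess interest accrued over a random horizon with law $\varpi$. For example, if $\mathbb E[r_t-r]=\varrho e^{-\theta t}$ with $\theta>0$, then
$$
\log\frac{B_0}b=-\frac\varrho\theta\Big(1-\frac{D(\lambda)}{D(\lambda+\theta)}\Big)+O(\varepsilon^{4/3}).
$$

## 4. Numerics

We use the baseline of [10]:
$$
r=0.1,\quad g(0)=0.02,\quad\sigma=0.25,\quad U_1=U_2=1,\quad\lambda=8,\quad m=2,\quad C=1,\quad k=0.1 .
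$$
Let $g$ be continuous, with slope $-\alpha_-$ for deficits and $-\alpha_+$ for surpluses. The table gives rounded values.

| $(\alpha_-,\alpha_+)$ | Stances used | Thresholds | Bounds of Theorem 3.7 |
|---|---|---|---|
| $(0.5,0.5)$ | $-1,\ 1$ | $0.889$ | exact |
| $(0.6,0.4)$ | $-1,\ 1$ | $0.895$ | exact |
| $(0.4,0.6)$ | $-1,\ 0,\ 1$ | $0.787,\ 1.010$ | $[0.786,0.806]$, $[0.986,1.010]$ |

1. In the last row, surpluses damage growth more than deficits help it. A band of balanced budgets then appears, which no linear response produces. Here (3.7) reduces to one scalar equation for $b_2/b_1\approx1.282$.

2. The first row is the linear baseline. The value $1.28$ reported in [10] results from the constant discussed in Remark 3.6. Condition (3.4) holds here for every $\lambda>0$, whereas the discount assumption of [10] requires $\lambda>3.22$.

3. In that row, $b^2v''(b)=a_1-\kappa_1\approx0.153-0.2<0$. Thus $v$ is not convex in $x$, contrary to Proposition 2.7(iv) of [10]. The threshold rule rests on the monotonicity of $xv'(x)=p(\log x)$ instead.

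4. For the linear baseline and any interest rate process with values in $[0,0.2]$, Theorem 3.7 gives $B_t\in[0.882,0.895]$. The mean forecast horizon is $D'(\lambda)/D(\lambda)\approx0.070$.

## 5. Conclusions

Under Assumption 2.3, threshold rules require neither a linear multiplier nor Markov fundamentals. The concave envelope of the growth response determines which fiscal stances can be used, and the fundamentals determine the debt levels at which they are adopted.

For power costs with Brownian shocks and a constant interest rate, the solution is explicit when the envelope is piecewise linear. For general envelopes or random rates, we have obtained bounds and, in the single-threshold case, a first-order formula, but no exact closed form. We do not claim that the exponent $4/3$ is optimal.

## Appendix A. Proofs of Lemmas 2.5, 3.2 and 3.3

*Proof of Lemma 2.5.* Consider the relaxed problem on $[s,\infty)$ with $Y_s=Z_s+\zeta$. Work first in the filtration $\mathbb F^s$ generated by $\mathbb G$ and the increments of $W$ after $s$. Part (a) is the case $s=0$, $\zeta=\log x$.

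The policy $\bar u$ has finite cost. Indeed, its state is independent of $\{W_s\ge0\}$, and on this event it is at most $\log X^{1,\bar u}+K$. Now use (2.2).

The state is convex in $u$, and $\phi$ is convex and increasing, so the cost is convex in $u$. By Fatou's lemma, it is lower semicontinuous in $L^2(e^{-\lambda t}dt\otimes d\mathbb P)$. The policies form a closed bounded convex set, so a minimizer exists by weak compactness.

Let $u$ be any minimizer. Its state is integrable by (2.2). Fix a rational $w\in I$ and a predictable set $A\subset(s,T]\times\Omega$. Put
$$
u^\delta=u+\delta\mathbf 1_A(w-u),\qquad\Gamma_t=\int_s^t\mathbf 1_A\big(G_{t'}(w)-G_{t'}(u_{t'})\big)dt' .
$$
The process $\Gamma$ is bounded, and concavity gives $Y^\delta\le Y-\delta\Gamma$. Compare costs, divide by $\delta$, and let $\delta\downarrow0$. Dominated convergence applies by (2.2). Fubini's theorem and conditioning then yield
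$$
0\le\mathbb E\int_s^Te^{-\lambda t}\mathbf 1_A\Big[k(w-u_t)-P_t\big(G_t(w)-G_t(u_t)\big)\Big]dt .
$$
Since $P_t=P_{t-}$ a.e., we may take $A$ to be the set where the bracket, with $P_{t-}$ in place of $P_t$, is negative. Varying $w$ and $T$ gives $u_t\in\mathcal M_t(P_t)$ a.e.

The path of $W$ on $[0,s]$ is independent of $\mathcal F^s_\infty$. The adjoint is therefore unchanged on passing to $\mathbb F$. Finally, $P_s$ is measurable for $\mathcal F^s_s=\mathcal G_s$. ∎

*Proof of Lemma 3.2.* Here $Z_s$ is bounded. For rational $z$, Lemma 2.5(b) thus gives an extremal with $Y_s=z$. Let $\pi_s(z)$ be its initial adjoint.

For $z<z'$, the two paths stay ordered and at distance at most $z'-z$, by Lemma 2.6. That lemma gives
$$
\pi_s(z)<\pi_s(z')\le e^{m(z'-z)}\pi_s(z).
$$
So $\pi_s$ extends to a continuous strictly increasing function. Boundedness of the drift gives $\pi_s(z)\ge e^{mz}/K$. It also gives $Y_t\downarrow-\infty$ as $z\downarrow-\infty$, so $\pi_s(-\infty)=0$ by dominated convergence.

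Comparing any extremal with these ones shows that $P_s=\pi_s(Y_s)$. The definition of $\beta_s$ then gives $\beta_s(w)=\pi_s^{-1}(\kappa(w))$.

If $r$ is constant, apply Lemma 2.5 with trivial $\mathbb G$. The extremal from $(s,z)$ is then a functional of $W_{s+\cdot}-W_s$ that does not depend on $s$. By independence, it remains extremal in $\mathbb F$. ∎

*Proof of Lemma 3.3.* Let $\mathcal A$ be the generator of (3.6). The $C^1$, piecewise $C^2$ solutions of
$$
(\lambda-\mathcal A)f=\phi' \tag{A.1}
$$
form a two-dimensional affine space. On the $i$th interval, (A.1) is equivalent to either of
$$
\big(e^{-\gamma_i^\pm y}(f'-\gamma_i^\mp f)\big)'=-c\,e^{(m-\gamma_i^\pm)y}. \tag{A.2}
$$
Hence $|f|+|f'|\le K(1+e^{my})$ holds exactly when
$$
f'-\gamma_0^+f=-\frac{c\,e^{my}}{m-\gamma_0^-}\ \text{ on the first interval},\qquad f'-\gamma_N^-f=\frac{c\,e^{my}}{\gamma_N^+-m}\ \text{ on the last}.
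$$
These are two linear conditions.

Choose $n\in(m,\gamma_N^+)$. Then $(\mathcal A-\lambda)e^{ny}\le K$, so $\mathbb E e^{-\lambda\tau+nY_\tau}\le e^{ny}+K/\lambda$ for bounded stopping times $\tau$. By Hölder's inequality,
$$
\mathbb E\big[e^{-\lambda\tau_j}(1+e^{mY_{\tau_j}})\big]\to0\quad\text{for bounded stopping times }\tau_j\uparrow\infty . \tag{A.3}
$$
Itô's formula now shows that a homogeneous solution with the stated growth vanishes. So exactly one solution of (A.1) satisfies the two conditions, and the same argument identifies it with $p_b$.

Integrating (A.2) between consecutive levels gives (3.7). Conversely, (3.7) says that the local solutions with Cauchy data $(\kappa_i,a_i)$ join in a $C^1$ manner and satisfy the two growth conditions. They therefore form $p_b$.

The drift in (3.6) is nonincreasing, so its solutions preserve order. Since their paths are continuous, $p_b$ is strictly increasing. For $N=1$, solving the two linear equations with $\gamma_i^+\gamma_i^-=-2\lambda/\sigma^2$ gives (3.8). ∎

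## Appendix B. Proof of Theorem 3.8

Put $y_*=\log b$, $p=p_b$ and $R_t=\int_0^t(r_s-r)ds$. Write $Y^0,V^0$ for the optimal log-debt and the value in the constant-rate model, and $Y,V$ for those in the perturbed model. Values are regarded as functions of initial log-debt. All constants depend only on the constant-rate model.

Choose $\lambda'\in(0,\lambda)$ with $\lambda'>m\mu_1+\frac12m(m-1)\sigma^2$. Then $(\mathcal A-\lambda')e^{my}\le K$, so
$$
\mathbb E e^{mY_t^{0,y}}\le Ke^{\lambda't}(1+e^{my}). \tag{B.1}
$$
Take $\varepsilon_0\le(\lambda-\lambda')/(4m)$, so that the perturbed value is finite. Theorem 3.7 gives $|\beta_t-y_*|\le K_0\varepsilon$. Reduce $\varepsilon_0$ so that $K_0\varepsilon_0$ and $\varepsilon_0^{2/3}$ are at most $1/2$. Put $\mathcal I=[y_*-\frac12,y_*+\frac12]$.

**Step 1: paths and adjoints.** Start the two extremals from the same point $z$ at time $s$. When they are more than $K_0\varepsilon$ apart, the higher path uses at least as large a surplus. Hence
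$$
|Y_t-Y_t^0|\le K_0\varepsilon+\varepsilon(t-s). \tag{B.2}
$$
By (B.1), the difference $\Delta_s=\pi_s-p$ satisfies
$$
|\Delta_s(z)|\le K\varepsilon(1+e^{mz}). \tag{B.3}
$$

**Step 2: values.** Using each optimal policy in the other model gives
$$
\mathbb E\int_0^\infty e^{-\lambda t}Ce^{mY_t}(1-e^{-mR_t})\,dt\le V(y)-V^0(y)\le\mathbb E\int_0^\infty e^{-\lambda t}Ce^{mY^0_t}(e^{mR_t}-1)\,dt .
$$
The processes $Y^0$ and $R$ are independent, and $|R_t|\le\varepsilon t$. By (B.1) and (B.2),
$$
|V-V^0-F|\le K\varepsilon^2\ \text{ on }\mathcal I,\qquad F(y):=\int_0^\infty e^{-\lambda t}\,\mathbb E[R_t]\,\mathbb E[\phi'(Y^{0,y}_t)]\,dt . \tag{B.4}
$$
The same exchange of policies, between two initial points, gives
$$
\frac{1-e^{-m\delta}}m\,\pi_0(y+\delta)\le V(y+\delta)-V(y)\le\frac{e^{m\delta}-1}m\,\pi_0(y).
$$
Thus $V'=\pi_0$, and likewise $(V^0)'=p$.

**Step 3: a Hölder estimate.** Let $y\in\mathcal I$ and $0<\eta\le1$. Apply Itô's formula to $p(Y_t)$, and use (A.1) and $P_\eta=\pi_\eta(Y_\eta)$. This gives
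$$
\Delta_0(y)=e^{-\lambda\eta}\,\mathbb E\Delta_\eta(Y_\eta)+\mathbb E\int_0^\eta e^{-\lambda t}p'(Y_t)\,\chi_t\,dt ,
$$
where $\chi_t$ is the drift of $Y$ minus the constant-rate optimal drift at $Y_t$. It satisfies
$$
|\chi_t|\le\varepsilon+(\mu_0-\mu_1)\mathbf 1_{\{|Y_t-y_*|\le K_0\varepsilon\}} .
$$
Since $Y$ has bounded drift, Tanaka's formula bounds its expected local time up to $\eta$ by $K\sqrt\eta$, uniformly in the level. By the occupation formula, the integral term is $O(\varepsilon\sqrt\eta)$.

Let $\mathcal E$ be the Girsanov density that removes the drift of $Y$ on $[0,\eta]$. Then $\|\mathcal E-1\|_2\le K\sqrt\eta$, while (B.3) gives $\|\Delta_\eta(Y_\eta)\|_2\le K\varepsilon$. Under the new measure, the law of $\mathcal G_\infty$ is unchanged, and $Y_\eta-y$ is independent of it with the $N(0,\sigma^2\eta)$ density $n_\eta$. Therefore
$$
\Delta_0(y)=e^{-\lambda\eta}\int\mathbb E[\Delta_\eta(z)]\,n_\eta(z-y)\,dz+O(\varepsilon\sqrt\eta).
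$$
By (B.3), the integral has $y$-derivative $O(\varepsilon/\sqrt\eta)$ on $\mathcal I$. Taking $\eta=|y-y'|$ yields
$$
|\Delta_0(y)-\Delta_0(y')|\le K\varepsilon|y-y'|^{1/2},\qquad y,y'\in\mathcal I. \tag{B.5}
$$

**Step 4: the threshold.** Apply (B.3)–(B.5) to the perturbations $R/j$, with values $V_j$. The functions $j(V_j-V^0)$ converge uniformly to $F$ on $\mathcal I$. Their derivatives are bounded by $K\varepsilon$ and satisfy the estimate (B.5). By the Arzelà–Ascoli theorem, $F\in C^1(\mathcal I)$, and $F'$ satisfies that estimate too.

A difference quotient of $V-V^0-F$ with step $\delta=\varepsilon^{2/3}$ now gives
$$
|\Delta_0(y_*)-F'(y_*)|\le K\big(\varepsilon^2/\delta+\varepsilon\sqrt\delta\big)\le K\varepsilon^{4/3}.
$$
We have $\pi_0(\beta_0)=\kappa=p(y_*)$, and $p'$ is Lipschitz on $\mathcal I$. Together with (B.5), this gives
$$
0=p(\beta_0)-p(y_*)+\Delta_0(\beta_0)=p'(y_*)(\beta_0-y_*)+F'(y_*)+O(\varepsilon^{4/3}). \tag{B.6}
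$$
By (3.8), $p'(y_*)=cmb^m/D(\lambda)>0$.

**Step 5: the kernel.** For small $\delta>0$, define probability measures
$$
\varpi_\delta(dt)=\frac{e^{-\lambda t}\,\mathbb E\big[\phi'(Y^{0,y_*+\delta}_t)-\phi'(Y^{0,y_*}_t)\big]}{p(y_*+\delta)-p(y_*)}\,dt .
$$
The two paths differ by an amount in $[0,\delta]$. By (B.1), the densities are therefore bounded by $Ke^{-(\lambda-\lambda')t}$.

The Laplace transform of $\varpi_\delta$ at $\theta$ is a ratio of increments of $p_b$, computed with discount rates $\lambda+\theta$ and $\lambda$ and the same level $b$. By the second formula in (3.8), it tends to $D(\lambda)/D(\lambda+\theta)$ as $\delta\downarrow0$. Hence $\varpi_\delta$ converges weakly to a probability measure $\varpi$ with that transform and with exponential tails.

Since $t\mapsto\mathbb E R_t$ is continuous and grows at most linearly,
$$
\frac{F'(y_*)}{p'(y_*)}=\lim_{\delta\downarrow0}\int\mathbb E[R_t]\,\varpi_\delta(dt)=\int\mathbb E[R_t]\,\varpi(dt).
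$$
Substitution into (B.6) completes the proof. ∎

## References

1. B. Ata, J. M. Harrison and L. A. Shepp. Drift rate control of a Brownian processing system. *Ann. Appl. Probab.* 15, 2005.
2. P. Bank and N. El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. *Ann. Probab.* 32, 2004.
3. P. Bank, H. M. Soner and M. Voß. Hedging with temporary price impact. *Math. Financ. Econ.* 11, 2017.
4. V. E. Beneš, L. A. Shepp and H. S. Witsenhausen. Some solvable stochastic control problems. *Stochastics* 4, 1980.
5. M. Brachetta and C. Ceci. A stochastic control approach to public debt management. *Math. Financ. Econ.* 16, 2022.
6. A. Cadenillas and R. Huamán-Aguilar. Explicit formula for the optimal government debt ceiling. *Ann. Oper. Res.* 247, 2016.
7. A. Cadenillas and R. Huamán-Aguilar. On the failure to reach the optimal government debt ceiling. *Risks* 6, 2018.
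8. A. Cadenillas and I. Karatzas. The stochastic maximum principle for linear, convex optimal control with random coefficients. *SIAM J. Control Optim.* 33, 1995.
9. G. Callegaro, C. Ceci and G. Ferrari. Optimal reduction of public debt under partial observation of the economic growth. *Finance Stoch.* 24, 2020.
10. C. Ceci and L. Semerari. Explicit solution to a government debt reduction problem: a stochastic control approach. arXiv:2512.15296, 2025.
11. I. Czarna, J.-L. Pérez and K. Yamazaki. Optimality of multi-refraction control strategies in the dual model. *Insurance Math. Econom.* 83, 2018.
12. G. Ferrari. On the optimal management of public debt: a singular stochastic control problem. *SIAM J. Control Optim.* 56, 2018.
13. G. Ferrari and N. Rodosthenous. Optimal control of debt-to-GDP ratio in an $N$-state regime switching economy. *SIAM J. Control Optim.* 58, 2020.
14. X. Gao, Y. Lu, M. Sharma, M. S. Squillante and J. W. Bosman. Bounded-velocity stochastic control for dynamic resource allocation. arXiv:1801.01221, 2018.
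15. D. Hernández-Hernández, J.-L. Pérez and K. Yamazaki. Optimality of refraction strategies for spectrally negative Lévy processes. *SIAM J. Control Optim.* 54, 2016.
16. K. Noba, J.-L. Pérez and K. Yamazaki. Refraction strategies in stochastic control: optimality for a general Lévy process model. arXiv:2308.08183, 2023.
17. F. Riedel and X. Su. On irreversible investment. *Finance Stoch.* 15, 2011.
18. A. K. Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. *Math. USSR-Sb.* 22, 1974.
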